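# Identifying Policy Values under Time-Varying Confounding in Infinite-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged decisions often depend on hidden variables that earlier decisions have themselves changed. Methods for bounding long-run policy values exclude such confounders, and methods for identifying these values need observations as rich as the hidden state. We show that for a large class of such confounders the value of every policy is point-identified, with no sensitivity parameter. The confounder may be continuous while the data take finitely many values. Our main restriction is that it be positively autocorrelated during certain idle periods. When the logs include actions that failed to take effect, the confounder may have any dimension, and successful actions may move it in almost any way. A second case needs only states and actions, and covers generic confounders of bounded dimension. We derive sharp bounds when memoryless confounding is also present. Under uniform versions of the assumptions, we estimate the values of all stationary policies from one trajectory at a polynomial rate, with no dependence on the size of the hidden space.

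## 1 Introduction

Sequential policies in healthcare and education must often be evaluated from observational records. The people who made the recorded decisions usually knew more than the records show. Their private information also responds to their decisions: a clinician treats a patient because of an unrecorded level of severity, and the treatment changes that severity.

Kallus and Zhou [1] introduced sensitivity analysis for long-run policy value. They exclude confounders influenced by past actions, arguing that the resulting uncertainty could otherwise compound without limit. Later sharp infinite-horizon bounds likewise assume memoryless confounders [2, 3]. Proximal methods allow memory, but need rank or completeness conditions [4–7]. These conditions fail whenever the confounder is continuous and the proxies are finite-valued.

In this work we show that memory can remove the need for both kinds of assumption. Suppose that the system sometimes idles, and consider how the probability of an observed pattern depends on the length of an idle spell inside it. Under positive autocorrelation, this dependence has a unique extrapolation to length zero. The extrapolated quantity describes a measurement of the confounder that takes no time and leaves it undisturbed. Repeating such measurements between real transitions recovers the joint law of the trajectory and the hidden propensities.

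Our contributions are as follows. We identify the law of the trajectory under every policy (Theorem 1), and give three settings in which the required measurements are present in the logs (Proposition 1). We obtain sharp bounds in which the sensitivity parameter covers only the memoryless part of the confounding (Theorem 2). We give a near-linear-time estimator that converges polynomially and uniformly over policies, which also yields a policy-learning guarantee (Theorem 3). Finally, we show that a root-$n$ rate is impossible in general and that the structural assumptions cannot be dropped (Propositions 2 and 3).

## 2 Problem setup

The observed states $\mathcal S$, actions $\mathcal A$ and labels $\mathcal Y$ are finite sets, with $|\mathcal A|\ge2$. The hidden space $\mathcal U$ is an unknown standard Borel space. Starting from $(s_0,u_0)\sim\nu$, the system evolves by
$$a_t\sim\pi_b(\cdot\mid s_t,u_t),\qquad (y_t,s_{t+1},u_{t+1})\sim P(\cdot\mid s_t,u_t,a_t).$$
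The label $y_t$ holds any extra recorded information. When $\mathcal Y$ is a singleton, this is the full-information MDP of [1].

We observe the *events* $e_t=(s_t,a_t,y_t,s_{t+1})$. A *path* is an initial state followed by finitely many events, each starting where the previous one ends. For $e=(j,a,y,k)$ define
$$(M_ef)(u)=\pi_b(a\mid j,u)\int f(u')\,P(y,k,du'\mid j,u,a),\qquad \theta_e=M_e1 .$$
With $\nu_s=\nu(\{s\}\times\cdot)$, a path has behavior probability $\nu_{s_0}(M_{e_0}\cdots M_{e_{T-1}}1)$.

An evaluation policy $\pi_e$ may use the observed history, but not $u_t$. It is *stationary* if it has the form $\pi_e(a\mid s)$. For a known reward $\Phi(e)\in[0,1]$, its value is
$$R(\pi_e)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_{\pi_e}\Phi(e_t).$$

**Assumption 1 (Overlap).** $\pi_b(a\mid s,u)\ge\delta>0$ for all $a,s,u$.

**Assumption 2 (Mixing).** There is a probability measure $\nu^\circ$ on $\mathcal S\times\mathcal U$ with $P((s',u')\in\cdot\mid s,u,a)\ge\delta\nu^\circ$ for all $s,u,a$.

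Assumption 2 is used for bounds and estimation. Point identification does not need it, and does not need $\delta$ to be known.

## 3 Off-policy evaluation under time-varying confounding

### 3.1 Model restrictions on the confounder

An *idle class* $I$ is a nonempty set of events that all start and end at one state. Write
$$N_I=\sum_{e\in I}M_e=d_IK_I .$$
Here $d_I(u)$ is the probability of an event in $I$, and $K_I(u,\cdot)$ is the law of the next hidden state given such an event.

The analyst designates some events as *probes*. Each probe $e$ is assigned an idle class $I(e)$ at the state where $e$ ends.

**Assumption 3 (Persistence while idle).** For every probe $e$, with $I=I(e)$:

(a) $d_I\ge\delta$ and $M_e=\theta_eK_I$. That is, the probe moves the confounder as idling does.

(b) $K_I$ has an invariant probability $\mu_I$. The stationary $K_I$-chain satisfies $\operatorname{Cov}(f(u_0),f(u_1))>0$ for every nonconstant $f\in L^2(\mu_I)$.

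(c) After any path of positive probability that ends where $e$ starts, the conditional law of the hidden state has a density in $L^2(\mu_I)$.

The kernels $K_I$ are unknown. An event that is neither idle nor a probe is restricted only by the domination condition (c). It may shift the confounder, reverse it or erase its memory.

**Lemma 1.** *Let $K$ preserve a probability $\mu$. Assumption 3(b) holds for $K$ in each of the following cases.*

1. *$K$ runs a $\mu$-reversible continuous-time Markov process for a fixed time.*
2. *$K$ runs any $\mu$-stationary continuous-time Markov process for an independent exponential time, which need not be recorded.*
3. *$K=\rho\,\mathrm{Id}+(1-\rho)K'$, where either $\rho>1/2$ and $K'$ is any Markov kernel preserving $\mu$, or $\rho>0$ and $K'$ draws afresh from $\mu$.*

*In the first two cases the semigroup is taken to be strongly continuous on $L^2(\mu)$.*

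The first case includes baseline confounders and reversible diffusions. It also includes the autoregression $u_{t+1}=\rho u_t+b(a_t,s_{t+1})+\xi_t$, with $0<\rho<1$ and independent Gaussian noise. If $u_0$ is Gaussian with the stationary variance, this autoregression satisfies (c) as well, because the law of $u_t$ after a path is at most a constant times a shifted copy of that Gaussian.

Give each probe the weight $\omega_e=\theta_e/d_{I(e)}\in[0,1/\delta]$, so that
$$M_e=\omega_eN_{I(e)}.\tag{1}$$
The *signature* $z(s,u)$ has one coordinate for each path of one, two or three probes from $s$ back to $s$. That coordinate is the product of the weights $\omega_e(u)$ along the path. Write $z_t=z(s_t,u_t)$. The signature is never observed.

**Assumption 4 (Selection on the signature).** $\pi_b(a\mid s,u)$ is a Borel function, possibly unknown, of $(a,s,z(s,u))$.

**Proposition 1.** *Under Assumption 1, Assumptions 3(a) and 4 hold in each of the following settings.*

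**(i) Failed actions.** *The label records whether the action took effect. The failure probability has the form $f_1(s,a)f_2(s,u)\ge\delta$. After a failure, $s$ is unchanged and $u$ moves by a kernel that does not depend on the attempted action. The failures at $s$ form an idle class and are its probes.*

**(ii) One noisy signal.** *At each $s$ there is a waiting action. The event of taking it and remaining at $s$ has probability at least $\delta$ for every $u$. On this event, $y_t$ is independent of $u_{t+1}$ given $u_t$, and distinct values of $u_t$ give distinct laws of $y_t$. These events form an idle class and are its probes.*

**(iii) States and actions only.** *There are no labels, all $\theta_e\ge\delta$, and $u_{t+1}$ is independent of $s_t$ given $(u_t,a_t,s_{t+1})$. Every event $(j,a,k)$ is a probe, with idle class $\{(k,a,k)\}$. The odds ratios of the table $\theta_{(j,a,k)}(u)$, with rows $j$ and columns $(a,k)$, determine $u$.*

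*The last condition in (iii) is generic. Let $\mathcal U\subset\mathbb R^d$ be bounded, with $2d<(|\mathcal S|-1)(|\mathcal A||\mathcal S|-1)$. Let each row of the table be proportional to $\exp(h_e(u)+b_e^\top u)$, where the $h_e$ are fixed locally Lipschitz functions on $\mathbb R^d$. Then the condition holds for Lebesgue-almost every $(b_e)$.*

Case (i) places no condition on $\mathcal U$ and none, beyond overlap, on how the behavior policy uses it. Undelivered messages and missed appointments are possible examples. Failure need not be an instrument, since its probability may depend on $u$.

In case (ii), one bit whose mean is strictly increasing in a scalar $u$ suffices. In case (iii), ten observed states and two actions allow a confounder of dimension 85.

### 3.2 Sensitivity model

Decisions may also depend on short-lived information. To allow this, let $v_t$ be drawn afresh given $(s_t,u_t)$, and let it enter both the behavior policy and the transition. Averaging it out gives a *reduced model*,
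$$\pi_b(a\mid s,u)=\mathbb E_v\pi_b(a\mid s,u,v),\qquad P(\cdot\mid s,u,a)=\frac{\mathbb E_v[\pi_b(a\mid s,u,v)P(\cdot\mid s,u,v,a)]}{\pi_b(a\mid s,u)} .$$
The reduced model produces the same data, but may have different policy values. We apply Tan's marginal sensitivity model [8] to $v$ alone:
$$\Gamma^{-1}\le\frac{\pi_b(a\mid s,u,v)\,(1-\pi_b(a\mid s,u))}{(1-\pi_b(a\mid s,u,v))\,\pi_b(a\mid s,u)}\le\Gamma .\tag{2}$$
Thus $\Gamma$ places no limit on the influence of $u$.

### 3.3 The identified set

Fix the probes, the policy $\pi_e$ and the law of the whole observed process. The identified set consists of the values $R(\pi_e)$ of all admissible models with this law. Competing models may have different hidden spaces.

In Section 4 there is no $v_t$, and a model is admissible if it satisfies Assumptions 1, 3 and 4.

In Section 5 a model is admissible if it satisfies (2), and its reduced model satisfies Assumptions 1–3 and has $z(s,\cdot)$ one-to-one for each $s$. The last property holds in cases (ii) and (iii). We denote this second identified set by $\Theta_\Gamma$.

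## 4 Characterizing the identified set

**Extrapolation.** The following lemma recovers the zeroth term of a sequence from its later terms.

**Lemma 2.** *Let $N$ be an operator on a real Hilbert space with $\|N\|\le1$ and $\langle h,Nh\rangle>0$ for all $h\ne0$. Let $c_n=\langle g,N^nf\rangle$. The function*
$$G(\zeta)=\sum_{n\ge1}(-1)^{n-1}c_n\zeta^{-n},\qquad \zeta>1,$$
*has a real-analytic extension to $(0,\infty)$, and $c_0=\lim_{\zeta\downarrow0}G(\zeta)$. In particular, $(c_n)_{n\ge1}$ determines $c_0$.*

Whether the system idles is itself confounded, so the data involve $N_I=d_IK_I$ and not $K_I$. The unknown factor $d_I$ can be absorbed into the inner product. In $\mathcal H_I=L^2(\mu_I/d_I)$,
$$\langle f,N_If\rangle=\int fK_If\,d\mu_I>0\quad(f\ne0),\qquad \|N_If\|^2=\int d_I(K_If)^2d\mu_I\le\|f\|^2.\tag{3}$$
The first integral is a squared mean plus the covariance in Assumption 3(b). Since $G$ does not involve the inner product, we never need to know it.

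**Marked words.** A *word* is a path in which some probes have been marked. Give an unmarked letter $e$ the operator $M_e$, and give a marked letter $\bar e$ the operator of multiplication by $\omega_e$. If $w$ starts at $s_0$ and has operators $O_1,\dots,O_m$, set
$$F(w)=\nu_{s_0}(O_1\cdots O_m1).$$

A closed path of marked probes multiplies by a coordinate of the signature, and leaves both $s$ and $u$ where they were. Hence, for a path $p$ of length $T$ and monomials $m_0,\dots,m_T$,
$$\mathbb E_b\Big[\mathbf 1\{p\text{ occurs}\}\prod_{t=0}^Tm_t(z_t)\Big]=F(w),\tag{4}$$
where $w$ is obtained by inserting marked closed paths into $p$. Its length is at most $T+3\sum_t\deg m_t$.

By (1), $\omega_eN_I^n$ describes the probe followed by $n-1$ idle events when $n\ge1$. It describes the marked probe when $n=0$. Lemma 2 therefore removes the marks one at a time, which gives our main result.

**Theorem 1 (Identification).** *Suppose that two models satisfy Assumptions 1 and 3 for the same probes, and give the same law to the observed process. Then they give the same behavior law to $(z_t,e_t)_{t\ge0}$. If both also satisfy Assumption 4, they give the same law to $(e_t)_{t\ge0}$ under every evaluation policy. In particular, every value $R(\pi_e)$ is point-identified.*

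Discounted and finite-horizon values are identified too. In case (i) of Proposition 1 the signature need not determine $u$, and $(s_t,z_t)$ need not be Markov. The values can then be identified without identifying the hidden model.

**Remark.** In cases (i) and (ii), Theorem 1 extends to continuous observed states. Appendix A gives the statement and proof.

## 5 Optimizing over the identified set

We now restore $v_t$. For a reduced model, write $\pi_b=\pi_b(a\mid s,u)$ and put
$$\underline g=\pi_b+(1-\pi_b)/\Gamma,\qquad \overline g=\pi_b+\Gamma(1-\pi_b).$$
For stationary $\pi_e$, define
$$(\overline{\mathcal T}h)(s,u)=\sum_a\pi_e(a\mid s)\max_g\mathbb E[gX\mid s,u,a],\qquad X=\Phi(e)+h(s',u').$$
The maximum is over functions $g(y,s',u')\in[\underline g,\overline g]$ with conditional mean one. As in [2, 3], it has the closed form
$$\underline g\,\mathbb EX+(1-\underline g)\min_{c\in\mathbb R}\{c+(1+\Gamma)\mathbb E(X-c)_+\},\tag{5}$$
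with expectations conditional on $(s,u,a)$. Define $\underline{\mathcal T}$ by minimizing over $g$.

**Theorem 2 (Sharpness).** *Suppose that $\Theta_\Gamma$ is nonempty. For the reduced model of any admissible model, there are unique constants $\underline R,\overline R$ such that*
$$\underline R+\underline h=\underline{\mathcal T}\,\underline h,\qquad \overline R+\overline h=\overline{\mathcal T}\,\overline h$$
*have bounded Borel solutions. These constants are the same for all admissible models with the given observed law, and $\Theta_\Gamma\subseteq[\underline R,\overline R]$. Equality holds if $|\mathcal A|=2$ or if $\pi_e$ is deterministic.*

These are the bounds that would be available if $u_t$ were recorded. Hiding the persistent confounder does not widen them.

## 6 Consistency

We return to the model without $v_t$, and observe one trajectory of $n$ events.

**Assumption 5 (Uniformity).** The law $\nu$ is stationary under $\pi_b$. For known constants $\kappa,r\in(0,1)$ and $B\ge1$:

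(a) The covariance in Assumption 3(b) is at least $\kappa\operatorname{Var}f$.

(b) For each probe $e$ from $j$ to $k$, the measures $\nu_j,\nu_k,\mu_{I(e)}$ have pairwise density ratios at most $B$.

(c) $1/\pi_b(a\mid s,u)=\sum_{i\ge0}p_{s,a,i}(z(s,u))$. The unknown polynomial $p_{s,a,i}$ has degree at most $i$ and absolute coefficient sum at most $B^{i+1}$, and $\sup_u|p_{s,a,i}(z(s,u))|\le Br^i$.

Part (c) is an analyticity condition. It is automatic for failed actions, with constants that depend only on $\delta$ and $|\mathcal A|$ (Appendix A).

**Estimating marked words.** Put $\tau=\kappa\delta$. Part (a) turns the extrapolation into a geometrically convergent series,
$$\omega_e=\sum_{i\ge0}\tau M_e(\mathrm{Id}-\tau N_{I(e)})^i.\tag{6}$$

**Estimating weights.** Fix a degree $D$ and a horizon $H$. Let $\psi_0=1$. For $t\ge1$, let $\psi_t$ list all products of

- an indicator of a value of $(e_0,\dots,e_{t-2},s_{t-1},a_{t-1})$, and
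- a monomial in $(z_0,\dots,z_{t-1})$ of total degree at most $D$.

Define
$$G_t=\mathbb E_b[\psi_t\psi_t^\top],\qquad A_t=\mathbb E_b\Big[\frac{\psi_{t+1}\psi_t^\top}{\pi_b(a_t\mid s_t,u_t)}\Big],\qquad b_\pi=\mathbb E_b\Big[\psi_H\Phi(e_{H-1})\prod_{t<H}\pi(a_t\mid s_t)\Big].$$
In $A_t$, averaging over $a_t$ cancels the denominator against the indicator of $a_t$. Every entry of these arrays is therefore a known linear combination of the moments (4).

**Algorithm 1.** The inputs are integers $L,D,H$ and a penalty $\lambda$.

1. Compute the empirical frequency of every path of length at most $L$.
2. For each word of length at most $L/2$, substitute (6) for every marked letter. Keep the terms whose indices $i$ sum to at most $L/2$. Expand them into path probabilities and insert the empirical frequencies.
3. Use these estimates of $F$ to form $\hat G_t$ (symmetrized), $\hat A_t$ and $\hat b_\pi$.
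4. Set $\beta_0=1$ and $\beta_{t+1}=(\hat G_{t+1}+2\lambda\,\mathrm{Id})^{-1}\hat A_t\beta_t$ for $t<H$.
5. Return $\hat R(\pi)=\hat b_\pi^\top\beta_H$, clipped to $[0,1]$. Return zero if a step is undefined.

**Theorem 3 (Polynomial convergence).** *There are $C,\gamma>0$, depending only on $\delta,\kappa,B,r$ and the sizes of $\mathcal S,\mathcal A,\mathcal Y$, with the following properties.*

1. *With suitable $L,D,H$ and $\log(1/\lambda)$ of order $\log n$, every model satisfying Assumptions 1–5 has*
$$\mathbb E\sup_{\pi\text{ stationary}}|\hat R(\pi)-R(\pi)|\le Cn^{-\gamma}.$$
*Computing $\hat R(\pi)$ takes $O(n\log n)$ arithmetic operations.*
2. *If two such models give the same law to $L$ consecutive events, their values differ by at most $Ce^{-\gamma L}$ for every stationary policy.*

A maximizer of $\hat R$ over any class of stationary policies therefore has expected regret at most $2Cn^{-\gamma}$ within that class. The exponent we obtain is small. The next result shows that it must deteriorate as persistence weakens.

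**Proposition 2.** *There are absolute constants $c,\delta,B,r$ and fixed alphabets such that, for each $\kappa\in(0,1/2]$, every estimator has worst-case expected error at least $c\,n^{-3/\log(1/\kappa)}$ under Assumptions 1–5.*

## 7 Examples

**A confounded coin.** Take one observed state, binary $a$ and $y$, reward $y$, and $u\in[-1,1]$. Indexing events by $(a,y)$, let
$$\theta_{11}=\frac{2+u}8,\qquad \theta_{10}=\theta_{01}=\frac14,\qquad \theta_{00}=\frac{2-u}8.\tag{7}$$
All four events form one idle class and are its probes. We evaluate the policy that always takes $a=1$. Its mean reward given $u$ is $1-2/(4+u)$.

Let $u$ be uniform on $\{\pm1\}$. At each step it is retained with probability $\kappa$ and otherwise redrawn. The true value is $7/15$, while ignoring confounding gives $1/2$. A memoryless sensitivity analysis at the true strength $\Gamma=5/3$ gives $[2/5,3/5]$. By Theorem 1, the identified set is $\{7/15\}$ for every $\kappa>0$.

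**The role of the assumptions.** Changing the hidden dynamics in this example gives the following.

**Proposition 3.** *Point identification fails if any one of Assumptions 3(a), 3(b) and 4 is removed, even under Assumption 2. It also fails if Assumption 3(b) is replaced by injectivity of $K_I$ on $L^2(\mu_I)$.*

## 8 Related work, discussion, and conclusions

**Sensitivity analysis in reinforcement learning.** Following [1], Bruns-Smith [9], Bruns-Smith and Zhou [2] and Bennett et al. [3] treat memoryless confounders by robust dynamic programming. Namkoong et al. [10] show how per-decision confounding can compound. Tan [11] derives finite-horizon bounds that allow memory. Kausik et al. [12] obtain consistency for finitely many separated baseline types.

The Bellman operator in Section 5 is that of [2], and simultaneous attainment for two actions goes back to Dorn and Guo [13]. The new part of Theorem 2 is that these bounds are identified when part of the state is hidden.

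**Identification with unobservables.** Proximal methods [4–7] build on Miao et al. [14]. Nair and Jiang [5] use multi-step histories and futures together with distinct reward laws, for a finite hidden space under rank conditions.

The closest dynamic model is that of Hu and Shum [15]. They allow a continuous hidden state that responds to past choices, but assume injective operators between hidden and observed variables. The odds ratios in Proposition 1(iii) are analogues of the eigenvalues in their argument.

For uncontrolled hidden Markov models, Alexandrovich et al. [16] show that distinct emission laws suffice when the state space is finite and the transition matrix is ergodic and of full rank. Gassiat et al. [17] treat general state spaces observed with additive noise. We know of no earlier nonparametric identification of policy values with a continuous, action-dependent confounder and finite-valued data. Our assumptions neither imply nor follow from the proximal ones.

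**Techniques.** The limit in Lemma 2 is the classical Abelian mean ergodic argument. Extrapolating past the observed noise level resembles SIMEX [18]. Step 4 of Algorithm 1 is a ridge version of the recursive Riesz regression of Chernozhukov et al. [19], run on extrapolated moments. The genericity proof is Whitney's dimension count, as in [20]. Proposition 2 uses standard moment matching [21].

**Conclusions and future work.** Feedback from actions to a hidden confounder need not prevent long-run policy evaluation, even when the confounder is much richer than the data. Three gaps remain. The exponents in Theorem 3 and Proposition 2 do not match. Theorem 3 needs autocorrelations bounded away from zero, so it excludes the diffusions that Theorem 1 covers. Theorem 2 gives only an outer interval for randomized policies with three or more actions.

## Broader Impact

These results replace a bound on confounding strength with assumptions about hidden dynamics. Proposition 3 shows that the data cannot fully verify those assumptions, so applications need substantive grounds for them. Algorithm 1 has not been tested empirically and may need very large samples.

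---

**Outline of the appendix**

- Appendix A proves the results on the model and on identification.
- Appendix B proves sharpness.
- Appendix C proves the convergence rate.
- Appendix D proves the lower bound and gives the counterexamples.

## A Proofs: model and identification

**Proof of Lemma 1.** It suffices to show that $\langle f,Kf\rangle>0$ for nonzero $f\in L^2(\mu)$, and then to apply this to centered functions. Let $\mathcal L$ be the generator.

In case 1, $K=e^{t\mathcal L}$ with $\mathcal L$ self-adjoint, so the spectral theorem gives the claim.

In case 2, $K=\lambda(\lambda-\mathcal L)^{-1}$ for some $\lambda>0$. Put $g=Kf\ne0$. The semigroup is contractive, so $\langle\mathcal Lg,g\rangle\le0$. Hence $\langle f,Kf\rangle=\|g\|^2-\langle\mathcal Lg,g\rangle/\lambda>0$.

In case 3, $\langle f,K'f\rangle\ge-\|f\|^2$ in general, and $\langle f,K'f\rangle\ge0$ for a fresh draw. ∎

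**Proof of Proposition 1.** Assumption 3(a) is immediate in each case. We check Assumption 4.

(i) Fix $s$, and write $c_a=f_1(s,a)$, taken positive. The weight of a failure of $a$ is
$$\omega_a=\frac{c_a\pi_b(a\mid s,u)}{\sum_{a'}c_{a'}\pi_b(a'\mid s,u)}.$$
It is a coordinate of the signature. Since $c_a/c_{a'}\le1/\delta$, we have $\omega_a\ge\delta^2$, and
$$\frac1{\pi_b(a\mid s,u)}=\Big(\sum_{a'}\frac{c_a}{c_{a'}}\omega_{a'}\Big)\sum_{i\ge0}(1-\omega_a)^i .$$
This proves Assumption 4. The $i$th term has degree $i+1$, coefficient sum at most $|\mathcal A|2^i/\delta$, and size at most $(1-\delta^2)^i/\delta$. So Assumption 5(c) holds too.

(ii) The weights are the conditional probabilities of the labels, so $z(s,\cdot)$ is one-to-one. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image (Lusin–Souslin). This gives Assumption 4.

(iii) Here $\omega_{(j,a,k)}=\theta_{(j,a,k)}/\theta_{(k,a,k)}$. Fix $s$ and an action $a^\circ$. The following is a ratio of two coordinates of $z(s,u)$:
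$$\frac{\omega_{(s,a^\circ,j)}\,\omega_{(j,a,k)}\,\omega_{(k,a^\circ,s)}}{\omega_{(s,a^\circ,k)}\,\omega_{(k,a^\circ,s)}}=\omega_{(s,a^\circ,j)}\cdot\theta_{(j,a,k)}\cdot\frac1{\theta_{(k,a,k)}\,\omega_{(s,a^\circ,k)}} .$$
The right side rescales the rows and columns of the table, which preserves its odds ratios. So $z(s,\cdot)$ is one-to-one, and we conclude as in (ii).

For genericity, let $m=(|\mathcal S|-1)(|\mathcal A||\mathcal S|-1)$. The log odds ratios against the first row and column form a map $u\mapsto h(u)+Qu\in\mathbb R^m$. Here $h$ is locally Lipschitz, and $(b_e)\mapsto Q\in\mathbb R^{m\times d}$ is linear and onto.

Suppose that $u$ and $u'$ have the same image and $u_i\ne u_i'$. The equation $Q(u-u')=h(u')-h(u)$ expresses column $i$ of $Q$ as a locally Lipschitz function of $u$, $u'$ and the other columns. The exceptional matrices thus lie in $d$ locally Lipschitz images of open subsets of $\mathbb R^{2d+m(d-1)}$. These images are null in $\mathbb R^{md}$ when $2d<m$. ∎

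**Proof of Lemma 2.** For $\zeta>0$ we have $\langle h,(\zeta+N)h\rangle\ge\zeta\|h\|^2$. By Lax–Milgram, $\zeta+N$ is invertible and $S_\zeta=\zeta(\zeta+N)^{-1}$ has norm at most one. The function
$$\langle g,N(\zeta+N)^{-1}f\rangle=c_0-\langle g,S_\zeta f\rangle$$
is real-analytic on $(0,\infty)$. By the Neumann series it equals $G(\zeta)$ for $\zeta>1$. Such an extension is unique.

It remains to show that $S_\zeta f\to0$ as $\zeta\downarrow0$. If $f=Nh$, then $S_\zeta f=\zeta(h-S_\zeta h)$, which has norm at most $2\zeta\|h\|$. The range of $N$ is dense, because a vector $h$ orthogonal to it has $\langle h,Nh\rangle=0$. The bound $\|S_\zeta\|\le1$ extends the convergence to every $f$. ∎

**Proof of Theorem 1.**

*Step 1: the two models have the same $F$.* We use induction on the number of marked letters. With no marks, $F(w)$ is the probability of an observed path.

Otherwise write $w=w'\bar e\,w''$, where $\bar e$ is the first marked letter, and let $I=I(e)$. Work in either model. Let $f$ be the bounded function obtained by applying the operators of $w''$ to $1$. Let $\sigma(du)$ be the behavior probability that $w'$ occurs and ends with the hidden state in $du$.

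By Assumption 3(c), the measure $\omega_e\sigma$ has a density $\ell\in L^2(\mu_I)$. Put $g=d_I\ell$. In $\mathcal H_I$,
$$c_n:=\langle g,N_I^nf\rangle=\int\omega_e\,N_I^nf\,d\sigma .$$
Thus $c_0=F(w)$. For $n\ge1$, equation (1) gives
$$c_n=\int M_eN_I^{n-1}f\,d\sigma=\sum_{i_1,\dots,i_{n-1}\in I}F(w'\,e\,i_1\cdots i_{n-1}\,w'').$$
These are valid words, because the idle events start and end where $e$ ends. Each has one mark fewer than $w$. The two models therefore share $(c_n)_{n\ge1}$. By (3) and Lemma 2, they share $c_0$.

*Step 2: they have the same law of $(z_t,e_t)$.* By (4), on each observed path the two models give the same moments to $(z_0,\dots,z_T)$. These vectors are bounded, so their moments determine their laws.

*Step 3: they have the same law under $\pi_e$.* By Assumption 4, almost surely
$$\pi_b(a\mid s_t,u_t)=\mathbb P_b(a_t=a\mid s_t,z_t)=:\varphi_t(a\mid s_t,z_t).$$
By Step 2, the same version of $\varphi_t$ serves both models. For a path $p$ of length $T$, overlap and a change of measure give
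$$\mathbb P_{\pi_e}(p)=\mathbb E_b\Big[\mathbf 1\{p\text{ occurs}\}\prod_{t<T}\frac{\pi_e(a_t\mid e_0,\dots,e_{t-1},s_t)}{\varphi_t(a_t\mid s_t,z_t)}\Big].$$
The right side depends only on the common law from Step 2. ∎

**General observed states.** Let $\mathcal S$ be standard Borel. Suppose that each $s$ has one idle class $I_s$, whose members are the probes, and that $I_s,d_s,K_s,\mu_s$ are Borel in $s$. Let $m_t$ be the behavior law of $s_t$. Replace Assumption 3(c) by the requirement that, for each $t$, the law of $(s_t,u_t)$ has a square-integrable density with respect to $m_t(ds)\mu_s(du)$. Then Theorem 1 still holds.

To see this, let all operators act on functions of $(s,u)$. An unmarked letter is now a Borel set $E$ of events, with operator
$$f\mapsto\mathbb E_b[\mathbf 1\{e_t\in E\}f(s_{t+1},u_{t+1})\mid s_t=s,u_t=u].$$
A marked letter is a pair $(a,y)$. It multiplies by $\omega_{(s,a,y,s)}(u)$, taken to be zero outside $I_s$. The idle operator acts separately at each $s$, so (3) holds in $L^2(m_t(ds)\mu_s(du)/d_s(u))$. Apply Step 1 in this space, with $t$ the length of $w'$. Step 2 then applies on each product of Borel sets of events, and Step 3 is unchanged. ∎

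## B Proofs: optimization

**Proof of Theorem 2.** Write $x=(s,u)$ and $o=(y,s',u')$. We treat the upper endpoint. The lower one is symmetric.

*Step 1: the Bellman equation.* The feasible weights are exactly
$$g=\underline g+(\overline g-\underline g)\xi,\qquad 0\le\xi\le1,\qquad \mathbb E[\xi\mid x,a]=\frac1{1+\Gamma}.\tag{8}$$
A maximizer takes $\xi=1$ above the appropriate conditional quantile of $X$, $\xi=0$ below it, and a constant at the quantile. This choice is Borel in $(x,o)$ and gives (5).

Since $g\ge1/\Gamma$, every reweighted kernel dominates $(\delta/\Gamma)\nu^\circ$. At each $x$, the difference $\overline{\mathcal T}h-\overline{\mathcal T}h'$ lies between the expectations of $h-h'$ under two such kernels. Thus $\overline{\mathcal T}$ contracts the seminorm $\sup h-\inf h$ by the factor $1-\delta/\Gamma$.

Banach's theorem on bounded Borel functions modulo constants gives $(\overline R,\overline h)$. Since $\overline{\mathcal T}$ is monotone and commutes with adding constants,
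$$\|\overline{\mathcal T}^{\,T}0-T\overline R\|_\infty\le2\|\overline h\|_\infty .\tag{9}$$
This proves that $\overline R$ is unique.

*Step 2: the endpoint is identified.* Take two admissible reduced models with the given observed law. In each, relabel $(s,u)$ as $(s,z(s,u))$, which is a Borel isomorphism onto its image. By Theorem 1 they give the same law to $(x_t,e_t)$.

Their one-step kernels therefore agree almost everywhere for $m=\sum_t2^{-t-1}\operatorname{Law}(x_t)$. By overlap, from $m$-almost every state and under every action, the next state avoids any given $m$-null set. By induction, the two functions $\overline{\mathcal T}^{\,T}0$ agree $m$-almost everywhere. Now (9) shows that the endpoints agree.

*Step 3: validity.* In an admissible model, the kernel under an imposed action is
$$\mathbb E_vP(do\mid x,v,a)=g\,P(do\mid x,a),\qquad g=\mathbb E_b\Big[\frac{\pi_b(a\mid x)}{\pi_b(a\mid x,v)}\,\Big|\,x,a,o\Big].\tag{10}$$
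By (2), $g$ is feasible. Hence
$$\mathbb E_{\pi_e}\Phi(e_t)\le\overline R+\mathbb E_{\pi_e}\overline h(x_t)-\mathbb E_{\pi_e}\overline h(x_{t+1}).$$
Averaging over $t$ gives $R(\pi_e)\le\overline R$. Equality holds if $g$ is the maximizer for every action that $\pi_e$ uses.

*Step 4: attainment.* Fix a reduced model and any Borel choice $\xi_a(x,o)$ in (8). Let $a^*(s)$ be the action of $\pi_e$ if that policy is deterministic, and otherwise either of the two actions.

Given $x$, draw $(a,o)$ from the reduced model. Then draw a bit $v$ that disagrees with $\mathbf 1\{a=a^*(s)\}$ with probability $\xi_a(x,o)$. Factoring this joint law in the order $v,a,o$ defines a model with a fresh confounder and the given reduced model.

Each probability $\mathbb P(v\mid x,a)$ is $1/(1+\Gamma)$ or $\Gamma/(1+\Gamma)$. By Bayes' rule, the odds ratio in (2) is $\mathbb P(v\mid x,a_t=a)/\mathbb P(v\mid x,a_t\ne a)$. It therefore lies in $[1/\Gamma,\Gamma]$, and the model is admissible.

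For $a=a^*(s)$, and for both actions when $|\mathcal A|=2$, the ratio $\pi_b(a\mid x)/\pi_b(a\mid x,v)$ equals $\overline g$ on disagreement and $\underline g$ on agreement. So (10) produces exactly the weight (8) for every action used by $\pi_e$.

Both endpoints are thus attained. Finally, interpolate linearly between the two extreme choices of $\xi$. Each $\mathbb E_{\pi_e}\Phi(e_t)$ is a polynomial in the interpolation parameter. By the minorization in Step 1, these polynomials converge uniformly to the value. The value is therefore continuous and covers the interval. ∎

## C Proof of Theorem 3

Constants $C\ge1$ and $c>0$ depend only on the quantities in the statement, and $C$ may grow from line to line. We may assume that $L$ and $n$ are large, since all values and estimates lie in $[0,1]$.

Let $\eta$ be the largest error in the supplied probabilities of paths of length at most $L$. Steps 1–4 are deterministic.

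*Step 1: moments.* By Assumption 5(a) and (3), in $\mathcal H_I$ we have
$$\langle f,N_If\rangle\ge\kappa\int f^2d\mu_I\ge\tau\|f\|^2 .$$
Hence $\|\mathrm{Id}-\tau N_I\|\le q:=(1-\tau^2)^{1/2}$, and $N_I^{-1}=\sum_i\tau(\mathrm{Id}-\tau N_I)^i$. Together with (1), this proves (6).

For any event $e$ from $j$ to $k$, Cauchy–Schwarz and stationarity give
$$\nu_j((M_ef)^2)\le\nu_j(M_ef^2)\le\nu_k(f^2).$$
So $M_e:L^2(\nu_k)\to L^2(\nu_j)$ is a contraction. By Assumption 5(b), the $i$th term of (6) has norm at most $Cq^i$ between these spaces.

Take a word of length $m\le L/2$, and put $J=\lfloor L/2\rfloor$. Substituting (6) writes $F(w)$ as a sum over multi-indices $\mathbf i$, with one index for each mark. The term $\mathbf i$ has size at most $C^mq^{|\mathbf i|}$. The discarded terms total at most
$$C^m\sum_{|\mathbf i|>J}q^{|\mathbf i|}\le C^mq^{J/2}(1-\sqrt q)^{-m}.\tag{11}$$

At most $2^{m+J}$ terms are retained. Each is a combination of probabilities of paths of length at most $m+J\le L$, with absolute coefficient sum at most $C^J$. The errors in these probabilities therefore contribute at most $C^L\eta$. So there are constants $C_0$ and $c$, fixed from now on, such that
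$$\eta\le C_0^{-L}\quad\Longrightarrow\quad|\hat F(w)-F(w)|\le C^{m+1}e^{-cL}.\tag{12}$$
Assume $\eta\le C_0^{-L}$ until Step 5.

*Step 2: polynomial weights.* Let $1\le H\le D\le L/14$ and $t\le H$. The vector $\psi_t$ has at most $C^D$ entries, since it involves at most $CH$ variables and $C^H$ indicators.

Each entry of the arrays used in Algorithm 1 combines at most $|\mathcal Y||\mathcal S|$ moments (4), with coefficients in $[0,1]$. The corresponding words have length at most $H+6D\le L/2$. By (12), all these arrays have error at most $C^De^{-cL}$ in operator norm, uniformly in $\pi$.

Let $W_t=\prod_{i<t}\pi_b(a_i\mid s_i,u_i)^{-1}$. Multiply the series in Assumption 5(c), and retain the terms of total index at most $D$. The result has the form $W_t^*=\psi_t^\top\beta_t^*$, with $\beta_0^*=1$. The calculation in (11) and the coefficient bound give
$$\sup|W_t-W_t^*|\le\epsilon:=C^Hr^{D/2},\qquad |\beta_t^*|\le V:=C^D ,$$
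where $|\cdot|$ is the Euclidean norm.

Set $\lambda=e^{-cL/2}$ and $D=\lfloor c_2L\rfloor$. Choose $c_2\le1/14$ so small that all array errors are at most $\lambda$ and $V\le e^{cL/8}$.

*Step 3: the recursion.* Put $\Delta_t=\beta_t-\beta_t^*$ and
$$E_t^2=\mathbb E_b(\psi_t^\top\Delta_t)^2+\lambda|\Delta_t|^2 ,$$
where the coefficients are held fixed in the expectation. Let $Q=\hat G_{t+1}+2\lambda\,\mathrm{Id}$. Then $Q\succeq G_{t+1}+\lambda\,\mathrm{Id}$, so $Q$ is invertible. Also $\|Q-G_{t+1}\|\le3\lambda$. The recursion gives
$$Q\Delta_{t+1}=\hat A_t\Delta_t+(A_t\beta_t^*-G_{t+1}\beta_{t+1}^*)+\big[(\hat A_t-A_t)\beta_t^*-(Q-G_{t+1})\beta_{t+1}^*\big].$$
Take the inner product with $\Delta_{t+1}$. The left side is at least $E_{t+1}^2$. We bound the three terms on the right.

- By overlap and Cauchy–Schwarz, the first is at most
$$\delta^{-1}\|\psi_{t+1}^\top\Delta_{t+1}\|_{L^2}\|\psi_t^\top\Delta_t\|_{L^2}+\lambda|\Delta_{t+1}||\Delta_t|\le\delta^{-1}E_{t+1}E_t .$$
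- The second equals $\mathbb E_b[(\psi_{t+1}^\top\Delta_{t+1})(W_t^*/\pi_b-W_{t+1}^*)]$, where $\pi_b=\pi_b(a_t\mid s_t,u_t)$. Since $W_t/\pi_b=W_{t+1}$, it is at most $2\epsilon\delta^{-1}E_{t+1}$.
- The third is at most $4\lambda V|\Delta_{t+1}|\le4\sqrt\lambda\,VE_{t+1}$.

Thus $E_{t+1}\le\delta^{-1}E_t+2\epsilon/\delta+4\sqrt\lambda\,V$. Since $E_0=0$,
$$E_H\le C^H(r^{D/2}+e^{-cL/8}).$$

*Step 4: values.* A change of measure gives
$$\mathbb E_\pi\Phi(e_{H-1})=\mathbb E_b\Big[W_H\Phi(e_{H-1})\prod_{t<H}\pi(a_t\mid s_t)\Big].$$
The factor multiplying $W_H$ lies in $[0,1]$. Therefore
$$|\hat b_\pi^\top\beta_H-\mathbb E_\pi\Phi(e_{H-1})|\le\lambda|\beta_H|+E_H+\epsilon\le2E_H+\lambda V+\epsilon .$$
By Assumption 2, $|\mathbb E_\pi\Phi(e_{H-1})-R(\pi)|\le(1-\delta)^{H-1}$. Taking $H=\lfloor c_3D\rfloor$ with $c_3>0$ small enough, we obtain
$$\sup_\pi|\hat R(\pi)-R(\pi)|\le Ce^{-c'L}\tag{13}$$
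for some $c'>0$.

Supplying the exact path probabilities makes $\eta=0$. Two models with the same law of $L$ events then produce the same output, so (13) proves part 2.

*Step 5: sampling.* By Assumption 2, indicators of two windows separated by $i$ steps have covariance at most $(1-\delta)^i$ in absolute value. For $L\le n/2$, each empirical path frequency is therefore unbiased, with variance at most $CL/n$. Chebyshev's inequality and a union bound give
$$\mathbb P(\eta>n^{-1/4})\le C^Ln^{-1/2}.$$
Take $L=\lfloor c_1\log n\rfloor$, with $c_1$ so small that $C^L\le n^{1/4}$ and $n^{-1/4}\le C_0^{-L}$. Then (13) holds with probability at least $1-n^{-1/4}$, and the error is always at most one. This proves the rate.

Counting windows takes $O(nL)$ operations. The other steps take at most $C^L$ operations, which is at most $n$ after decreasing $c_1$. ∎

## D Proofs: lower bound and counterexamples

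Both proofs use table (7), the policy that always takes $a=1$, and the identity
$$\frac1\pi\int_0^\pi\frac{\cos m\vartheta}{4+\cos\vartheta}\,d\vartheta=\frac{(-\varrho)^m}{\sqrt{15}},\qquad \varrho=4-\sqrt{15},\quad m\ge0.\tag{14}$$

**Proof of Proposition 2.** Let $\mu_\pm$ be the law of $u=\cos\vartheta$ when $\vartheta$ has density $(1\pm\cos((L+1)\vartheta))/\pi$ on $[0,\pi]$. Start from $\mu_\pm$. At each step, retain $u$ with probability $\kappa$ and otherwise redraw it from $\mu_\pm$.

The propensities are sums of two signature coordinates and lie in $[3/8,5/8]$. Expanding $1/\pi_b=\sum_i(1-\pi_b)^i$ shows that Assumptions 1–5 hold with $\delta=1/4$, $B=3$ and $r=5/8$.

The laws $\mu_\pm$ share their first $L$ moments. Given the redraw times, the probability of a block of at most $L$ events is thus the same in both models. A longer block occurs with probability at most $n\kappa^L$. For $L=\lceil\log(2n)/\log(1/\kappa)\rceil$, the total variation distance between the data laws is therefore at most $1/2$.

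By (14), the two values differ by $4\varrho^{L+1}/\sqrt{15}$. The two expected errors of any estimator sum to at least half of this gap. Since $\log(1/\varrho)<3$ and $\kappa\le1/2$, the claim follows. ∎

**Proof of Proposition 3.** The model with $u\equiv0$ satisfies all the assumptions. Its events are independent and uniform, and its value is $1/2$. We construct models with the same data law and other values. All of them satisfy Assumptions 1, 2 and 3(c).

*Without 3(b).* Let the hidden state be an angle $\vartheta$, initially uniform on the circle, and put $u=\cos\vartheta$. At each step, double the angle with probability $1/2$ and otherwise redraw it uniformly. The operator $Kf(\vartheta)=\frac12f(2\vartheta)+\frac12\int f$ is injective. Assumptions 3(a) and 4 hold.

A nonempty signed sum of distinct powers of two is never zero. Conditioning on the redraw times thus gives $\mathbb E\prod_{t\in T}u_t=0$ for every finite nonempty set $T$. Table (7) is affine in $u$, so the events are independent and uniform. By (14), the value is $1-2/\sqrt{15}\ne1/2$.

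*Without 3(a).* Let $u\in\{\pm1\}$ be initially uniform, and write (7) as $\theta_e=(1+\varepsilon_eu)/4$. Define the hidden transition by
$$\mathbb E[u_{t+1}\mid u_t,e_t=e]=(u_t-\varepsilon_e)/2 .$$
From a uniform prior, the posterior mean of $u_t$ after $e$ is $\varepsilon_e$. So $u_{t+1}$ is again uniform given the observed history, and the events are independent and uniform.

Averaging over events gives $\mathbb E_b[u_{t+1}\mid u_t]=7u_t/16$, so Assumption 3(b) holds. Assumption 4 holds as before. Under the evaluation policy, the stationary mean $m$ of $u$ and the value $R$ satisfy
$$R=\frac{7+2m}{15},\qquad m=\frac{m-R/2}{2}.$$
Hence $R=7/16\ne1/2$.

*Without 4.* Use the preceding model, but take the single event $(a,y)=(1,0)$ as the idle class and its only probe. Assumption 3(a) is then automatic. Assumption 3(b) holds because $\mathbb E[u_{t+1}\mid u_t,e_t=(1,0)]=u_t/2$. The signature is constant, so only Assumption 4 fails, and the value is still $7/16$. ∎
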